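# Exponentially Small Observation Noise Defeats State-Based Critics

Claude

*Autonomous unpublished manuscript*

## Abstract

Actor-critic methods with centralized training often give the true state to the critic while the actors use observation histories. Lyu, Baisero, Xiao and Amato showed that such a critic may be biased. This leaves open how much harm the bias can do, and how much partial observability the harm requires. We show that, for every small $\varepsilon$, there is a problem with only $O(\log(1/\varepsilon))$ states and observation error $\varepsilon$ in which a state-based critic drives the return down to $\varepsilon$ from every initial policy. A history-based critic reaches at least $1-\varepsilon$ in the same problem. We also show that this size is optimal up to a constant factor. Both results hold for the original definition of state values and for the temporal-difference definition.

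## 1 Introduction

State-based critics have been a standard part of multi-agent actor-critic methods since COMA (Foerster et al. 2018) and MADDPG (Lowe et al. 2017). Theorem 1 of Lyu et al. (2022) states that state values may be biased estimates of history values, and its corollary carries this over to the policy gradient. Their example, Dec-Tiger, is a task about gathering information. In experiments on tasks with little hidden information, state-based critics perform well (Lyu et al. 2022, 2023). It is therefore natural to expect that a small amount of partial observability costs only a small amount of return.

First, we show that this expectation fails. In our problem the actor knows the state exactly throughout all but an $\varepsilon$ fraction of episodes, and $\varepsilon$ is exponentially small in the number of states. Still, learning with an exact state-based critic makes the bias almost as large as the range of returns, and loses almost all of the return. This happens for policy gradient, natural policy gradient and policy iteration, even when training starts at or next to an optimal policy.

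Second, we prove a matching converse. With $N$ states and two actions, a near-optimal rest point exists whenever $\varepsilon$ is much smaller than $2^{-N}/N^2$. The amount of partial observability needed to force failure is thus $2^{-\Theta(N)}$.

## 2 Related Work

The closest results are the bias theorems of Baisero and Amato (2022) and Lyu et al. (2022, 2023), which concern a fixed policy. Amato (2024) explains informally how the bias misleads learning in Dec-Tiger. Later theory mostly studies critics that also receive the history, a belief, or the actor's memory (Cai et al. 2024; Lambrechts, Ernst and Mahajan 2025; Ebi et al. 2025; Louette et al. 2026).

Poor limits of learning are known in neighboring settings. Young and Sutton (2020) give examples with approximate value functions, and Russo (2020) bounds the loss caused by state aggregation. Gözel (2026) locates a suboptimal rest point for a critic that sees only part of the state. Shi et al. (2026) obtain a self-confirming trap from learned representations. Our critic is exact and sees the whole state. We know of no earlier result that forces its failure under vanishing noise, or that bounds the noise needed.

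Our proofs borrow several ideas. The trap we use resembles the market for lemons of Akerlof (1970). Its recursive reuse follows the counter constructions for policy iteration (Melekopoglou and Condon 1994; Fearnley 2010), which lengthen running time, whereas ours lowers the limiting return. Fixed-point proofs that rest points exist go back to de Farias and Van Roy (2000) and Perkins and Pendrith (2002). Our converse also controls the return of the rest point.

## 3 Preliminaries

### 3.1 Dec-POMDPs

We consider finite, undiscounted Dec-POMDPs with $N$ nonterminal states, action set $\mathcal A$, and episodes of at most $H\le N$ steps. Each state belongs to one time step, so the critic knows the time. Rewards are nonnegative and sum to at most $1$ along every path. One agent acts at each step. This covers turn-based teams, single agents, and centralized joint policies.

The acting agent's input is its *view* $w$, a function of the joint history $h$ that determines the time step. A policy is a table $\pi(a\mid w)$. We write $J(\pi)$ for its expected return, $J^*$ for the maximum return, and $\rho$ for on-policy probabilities.

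We assume that each state has positive probability under each policy, and that beliefs $\rho(s\mid w)$ are continuous in $\pi$. The latter holds if all views always have positive probability, or if views are complete joint histories.

A view is *clear* if it is compatible with only one state, and *ambiguous* otherwise. A problem is **$\varepsilon$-ambiguous** if, under every policy, the probability that an episode contains an ambiguous view is at most $\varepsilon$.

Let $Q^\pi(h,s,a)$ be the history-state value, and let $Q^\pi(h,a)=\mathbb E_{s\sim\rho(s\mid h)}Q^\pi(h,s,a)$ be the history value. There are two definitions of the state value:

$$Q^\pi_{\rm marg}(s,a)=\mathbb E_{h\sim\rho(h\mid s)}\,Q^\pi(h,s,a),$$

$$Q^\pi_{\rm TD}(s,a)=\mathbb E\big[R+V^\pi_{\rm TD}(s')\mid s,a\big],\qquad V^\pi_{\rm TD}(s)=\sum_a\rho(a\mid s)\,Q^\pi_{\rm TD}(s,a).$$

The first is Equation 3 of Lyu et al. (2022). The second is Equation 13 of Lyu et al. (2023), and is the fixed point of tabular TD(0). A *state-based critic* means either one. Backward induction shows that $\mathbb E_\pi V^\pi_{\rm TD}(s_t)$ is the expected reward from step $t$ onward. In particular, $V^\pi_{\rm TD}(s_0)=J(\pi)$.

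### 3.2 Actor-Critic Methods

Like Lyu et al., we use exact values, and we follow the expected update. The *score* of action $a$ at view $w$ is $\mathbb E[Q^\pi(s,a)\mid w]$ for a state-based critic, and $\mathbb E[Q^\pi(h,a)\mid w]$ for the history-based critic. A *rest point* is a policy that uses only actions of maximal score.

With two actions, a sequence $\pi_0,\pi_1,\dots$ is an **admissible run** if the following hold at every view.

- **(A1)** If an action has the strictly lower score under $\pi_k$, its probability does not increase at update $k$.
- **(A2)** If its score is lower by a fixed positive margin for all large $k$, its probability tends to $0$.

A constant sequence at a rest point is admissible, and so is greedy policy iteration.

The usual gradient methods are also admissible, provided every view always has positive probability and the positive step sizes have infinite sum. Let $p=\pi(1\mid w)$, and let $D$ be the score of action $1$ minus that of action $0$. Up to the step size, softmax policy gradient adds $\rho(w)p(1-p)D$ to the logit, natural policy gradient adds $D$ to the logit, and projected gradient adds $\rho(w)D$ to $p$ and clips. This gives (A1). If eventually $D\ge\delta>0$, then $p$ increases to a limit. A limit below $1$ would make the increments sum to infinity. This and the symmetric case give (A2).

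## 4 Bias and Noise Tolerance of State Values

### 4.1 Bias Analysis

**Theorem 1.** *For every $\varepsilon\in(0,1/10]$ there is an $\varepsilon$-ambiguous problem with two actions and $O(\log(1/\varepsilon))$ states with the following properties. Each observation names the true state with probability at least $1-\varepsilon$. The view is the last three observations, and every view has positive probability under every policy. Moreover:*

*(a) $J^*\ge1-\varepsilon$, and every admissible run with the history-based critic has $J(\pi_k)\to J^*$.*

*(b) Every admissible run with either state-based critic, from any initial policy, has*
$$\limsup_{k\to\infty}J(\pi_k)\le\varepsilon .$$

*(c) There are a history $h$ and an action $a$ such that, along every run in (b),*
$$\liminf_{k\to\infty}\Big(Q^{\pi_k}(h,a)-\mathbb E_{s\sim\rho(s\mid h)}Q^{\pi_k}(s,a)\Big)\ge1-\varepsilon .$$

*(d) If the observation noise is removed, every admissible run with either state-based critic attains the optimal return in the limit.*

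*(Proof in Appendices A and B.1–B.4.)*

All values lie in $[0,1]$. Part (c) therefore gives the bias theorem of Lyu et al. with essentially the largest possible bias, at policies that learning cannot avoid.

**Corollary 1.1.** *Parts (a)–(c) also hold for two kinds of actors that use complete histories:*

*(i) a turn-based team with a separate parameter for each local action-observation history, from every initial policy;*

*(ii) a single agent with a separate parameter for each action-observation history, trained by natural policy gradient from any softmax policy that depends only on the last three observations. Such initial policies include the uniform policy and policies arbitrarily close to optimal.*

*(Proof in Appendix B.5.)*

**Example.** Consider a door with reward $1$ behind it, where turning back pays a small reward $q$. With probability $y$, the actor arrives knowing where it is and can collect the reward. With probability $\mu\ll\varepsilon$, it arrives believing it is elsewhere and would collect nothing. The marginal state value of entering is $y/(y+\mu)$. For a busy door the error is tiny. Once $y\ll q\mu$, however, entering looks worse than turning back. The actor then avoids the door, which keeps $y$ small.

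A single door only gives a trap near the policies that already avoid it. To force the failure, we give the actor a detour that charges a toll. A loss of size $\Delta$ behind the door pushes the actor onto any detour whose toll is below $\Delta$, and the door then shuts. Next, we move the loss from behind the door to behind the detour, so the actor pays both the loss and the toll. Each level of this construction multiplies a small loss by a constant and uses a constant number of states.

### 4.2 Tolerance Analysis

Let $V^*\ge J^*$ be the optimal return when the state is observed.

**Theorem 2.** *In every $\varepsilon$-ambiguous problem with $\varepsilon>0$, each of the two state-based critics has a rest point $\pi$ with*
$$J(\pi)\ge V^*-9H^2|\mathcal A|^N\varepsilon .$$
*(Proof in Appendix B.6.)*

**Corollary 2.1.** *Fix either state-based critic. Among $\varepsilon$-ambiguous two-action problems in which every admissible run has $\limsup_k J(\pi_k)\le J^*-1/2$, the least number of states is $\Theta(\log(1/\varepsilon))$ as $\varepsilon\to0$.*

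The upper bound is Theorem 1. For the lower bound, the constant run at the rest point of Theorem 2 forces $9N^22^N\varepsilon\ge1/2$.

## 5 Discussion

**Source of the failure.** Our problem needs no information gathering, since always playing action $1$ is nearly optimal. The failure comes from the weights $\rho(h\mid s)$. Histories that are rare overall can dominate a state that the policy avoids, and learning changes which states it avoids.

**Scope.** Theorem 1 is an asymptotic worst-case result about expected updates. It makes no claim about sampling noise, the speed of the decline, or common benchmarks. For a single agent with complete histories, we prove only the case in Corollary 1.1(ii). Theorem 2 shows that a good rest point exists, but not that learning finds it, and it does not cover simultaneous decentralized moves.

## 6 Conclusion

The bias of a state-based critic can remove almost all of the return from every initial policy. The partial observability needed for this is exponentially small in the number of states, and the exponent is tight up to a constant factor. Accurate observations alone therefore do not justify dropping the history from the critic.

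## Appendix A: The Environment

### A.1 Parameters

For an integer $n\ge1$, put

$$M=\frac{\varepsilon}{16n},\qquad \kappa=\frac{\varepsilon^2}{20},\qquad \mu=\frac{M\kappa}{4},\qquad \theta_{\rm base}=\frac\mu4=\frac{\varepsilon^3}{5120\,n},$$

$$\beta_0=1-\theta_{\rm base}/4,\qquad \beta_j=\beta_{j-1}^{5/4},\qquad \alpha_j=\beta_{j-1}^{1/2}\qquad(1\le j\le n).$$

Take the least $n$ for which $\beta_n\le\varepsilon/4$. Since $\beta_n\le\exp(-(5/4)^n\theta_{\rm base}/4)$, we have $n=O(\log(1/\varepsilon))$.

Choose $\phi>0$ such that, for all $1\le j\le n$,

$$(n+3)\phi<\min\{\beta_n,\ \ \alpha_j-\beta_{j-1},\ \ 1-\alpha_j,\ \ \beta_j-\alpha_j\beta_{j-1}\}.\tag{1}$$

This is possible because each term on the right is positive. Then put

$$q=\frac{\phi^2}{10},\quad \lambda=\frac{q^2\mu}{8},\quad \theta_{\rm mon}=\frac{\kappa M\lambda^2q}{8},\quad \omega_{\rm mon}=\frac{\theta_{\rm mon}}{16},\quad \theta_{\rm sw}=\frac{\kappa M\omega_{\rm mon}}{4}.$$

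The actions are $0$ and $1$. The environment flips each chosen action with probability $\nu>0$, where $\nu$ is fixed last and is sufficiently small. The transitions below refer to executed actions. Rewards are paid only when the episode ends. Where no action is mentioned, both actions have the same effect.

### A.2 Components

A **cell** has an *entrance* state $g$ and, one step later, a *check* state $c$. At $c$, action $0$ ends the episode with reward $0$. Let $p_a$ be the probability of moving from $g$ to $c$ under action $a$. There are two kinds of cell.

- A **gate** has a report state $r$ and a successor state. At $g$, action $1$ leads to $r$ with probability $\lambda$, and to $c$ otherwise. Action $0$ leads to $c$ with probability $q$, and otherwise ends with reward $q$. At $c$, action $1$ leads to the successor.
- A **detector** $(\theta,\omega)$ has two exits. At $g$, action $a$ takes exit $a$ with probability $\omega$. If no exit is taken, action $1$ leads to $c$, while action $0$ leads to $c$ or ends with reward $1-\theta$, with equal probabilities. At $c$, action $1$ ends with reward $1$.

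A **courier of type** $b\in\{0,1\}$ for a cell consists of three new states $x,d,d'$. From $x$ the process moves to the cell's entrance $g$ with probability $\kappa$, and to $d$ otherwise. At $d$, action $a$ leads to $d'$ with probability $p_a/4$, and otherwise ends with reward $\mathbf 1[a=b]$. At $d'$, action $a$ ends with reward $\mathbf 1[a=b]$.

Independently, $d$ is observed as $g$ with probability $\varepsilon$, and $d'$ is observed as $c$ with probability $\varepsilon$. In all other cases the observation is the name of the current state.

### A.3 Wiring

There are levels $j=n,\dots,0$, each with two sides $\sigma\in\{0,1\}$.

1. Each side has an **entry** $e_{j,\sigma}$. It ends with reward $1$ with probability $\phi$. Otherwise it leads through one waiting state to the side's **port** $u$.
2. At level $0$, each port leads to that side's cell, a detector $(\theta_{\rm base},0)$.
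3. At level $j\ge1$, each side's cell is a gate with its own report state $r$ and with successor $e_{j-1,1}$. At the port, action $1$ leads to $r$ with probability $\lambda$, and to the gate otherwise. Action $0$ leads to the gate with probability $\lambda$, to $e_{j-1,0}$ with probability $(1-\lambda)\alpha_j$, and otherwise ends with reward $0$.
4. Each level has one **switch**, a detector $(\theta_{\rm sw},1/2)$. Its exit $a$ leads, with equal probabilities, to a type-0 courier for the cell of side $a$ or to a type-1 courier for the cell of side $1-a$.
5. At level $j\ge1$, each side has a **monitor**, a detector $(\theta_{\rm mon},\omega_{\rm mon})$. The side's report state leads to a type-0 courier for the monitor. The monitor's exit $0$ ends with reward $0$. Its exit $1$ leads to a new type-0 courier for the switch of level $j-1$.
6. A chain of states starting at $s_0$ delivers probability $M$ to each entry, monitor and switch. This uses $(5n+3)M\le\varepsilon/2$. The remaining probability goes from $s_0$ directly to $e_{n,1}$.

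Level $j$ starts at time $1+8(n-j)$, with the following offsets.

| Offset | States |
|---|---|
| 0 | entries and the switch entrance |
| 2 | ports and the states $x$ of couriers for the sides' cells |
| 3 | entrances of the sides' cells |
| 4 | report states |
| 5 | states $x$ of couriers for the monitors |
| 6 | monitor entrances |
| 7 | states $x$ of couriers for the next switch |

Each transition that skips time steps is padded with its own waiting states. There are $O(n)$ states in total.

## Appendix B: Proofs

### B.1 Beliefs and Parts (a) and (d)

Because $\nu>0$, every state and every view has positive probability under every policy.

The only ambiguous views are $(\cdot,x,g)$ and $(x,g,c)$, where $x$ belongs to a courier for the cell $(g,c)$. The posterior odds of $g$ against $d$, and of $c$ against $d'$, are respectively

$$\frac{\kappa}{(1-\kappa)\varepsilon}\le\frac14,\qquad \frac{4\kappa}{(1-\kappa)\varepsilon^2}\le\frac14.\tag{2}$$

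The state $x$ is observed exactly, and the action-dependent factor cancels from the second ratio. Hence the odds are the same given the complete action-observation history.

An episode that starts by moving to $e_{n,1}$ reaches a courier with probability at most $2n\lambda\le\varepsilon/8$. All other episodes have total probability at most $\varepsilon/2$. So the problem is $\varepsilon$-ambiguous. For the same reason, always choosing $1$ earns at least $1-5\varepsilon/8-H\nu\ge1-\varepsilon$.

Since beliefs depend only on views, the views form a finite-horizon MDP whose action values are the history values. Consider an admissible run with the history-based critic, and suppose its values at step $t+1$ converge to the optimal ones. Then the scores at step $t$ converge to the optimal action values. Either these are tied, or (A2) removes the worse action. In both cases the values at step $t$ converge to the optimal ones, and backward induction proves (a).

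Without noise, all views are clear. The same induction then shows that $Q^{\pi_k}(h,s,a)$ and both state-based critics converge to the optimal action values of the underlying MDP. This proves (d).

### B.2 Values of the Components

Fix either state-based critic and an admissible run, and suppress the index $k$. Write $A\lesssim B$ if $\limsup_k(A-B)\le C\nu$, where $C$ may depend on the other parameters but not on $\nu$ or the run. Write $A\approx B$ if $|A-B|\lesssim0$. The proof uses finitely many such constants, so one small $\nu$ serves throughout.

From here until Appendix B.5, $Q$ and action probabilities refer to executed actions. Views contain no actions, so the score difference between chosen actions is $1-2\nu$ times the difference between executed actions. A view *learns* $a$ if its probability of choosing $a$ tends to $1$. By (A2), this happens whenever the score difference in favor of $a$ is $\gtrsim\delta$ for some $\delta>0$ independent of $\nu$.

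An arrival at a cell has *type* $b$ if it comes directly from a type-$b$ courier. Otherwise it is *ordinary*. Ordinary arrivals have one view at the entrance and one at the check, and both are clear. The *mass* of an event is its probability in one episode. Let $\ell$ be the mass of type-0 arrivals at the entrance of the cell under discussion.

**Lemma 1.** *Every view that can occur at $d$ or $d'$ in a type-$b$ courier learns $b$. Every ordinary view at a check learns $1$.*

*Proof.* Under every policy, $Q(d,b)\ge3/4$ and $Q(d,1-b)\le1/4$. At $d'$ the values are $1$ and $0$. By (2), the score difference in favor of $b$ is at least $\frac45\cdot\frac12-\frac15=\frac15$. At a check, action $1$ has value at least $\phi$ and action $0$ has value $0$. ∎

In particular, type-$b$ arrivals learn $b$ at both states of their cell.

Let $s$ be an entry, a report state, or a courier state $x$. The expected return from $s$ does not depend on the earlier history, because the view at the next decision that has any effect does not. For the marginal critic, let $W(s)$ be this expected return. For the TD critic, let $W(s)=V_{\rm TD}(s)$. Put $U_{j,\sigma}=W(e_{j,\sigma})$, so that $U_{j,\sigma}\ge\phi$ always.

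For a cell, let $v$ be the probability of executing $1$ at the check, averaged over the routes into the cell. For the marginal critic, routes are weighted by their masses at the entrance. For the TD critic, they are weighted by their masses at the check. By Lemma 1,

$$1-v\approx\text{the normalized weight of the type-0 routes}.\tag{3}$$

For both critics, a gate at level $j$ satisfies

$$Q(g,1)=\lambda W(r)+(1-\lambda)vU_{j-1,1},\qquad Q(g,0)=(1-q)q+qvU_{j-1,1}\in[0.9q,\,2q].\tag{4}$$

A detector whose exits have values $X_0,X_1$ satisfies

$$Q(g,1)=\omega X_1+(1-\omega)v,\qquad Q(g,0)=\omega X_0+(1-\omega)\frac{v+1-\theta}{2}.\tag{5}$$

On a given side, let $y$ be the probability of executing $1$ at the port. Let $z$ be that probability at the ordinary view of the cell's entrance. Let $G$ be the value of moving from the port into the cell:

- For the TD critic, $G=V_{\rm TD}(g)$.
- For the marginal critic, $G$ is the average, with weights $z$ and $1-z$, of the two expressions in (4) or (5). In these expressions $v$ is replaced by the ordinary probability of executing $1$ at the check, which is $\approx1$.

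Then $U_{0,\sigma}=\phi+(1-\phi)G$. For $j\ge1$,

$$Q(u,1)=\lambda W(r)+(1-\lambda)G,\qquad Q(u,0)=\lambda G+(1-\lambda)\alpha_jU_{j-1,0},\tag{6}$$

$$U_{j,\sigma}=\phi+(1-\phi)\big[yQ(u,1)+(1-y)Q(u,0)\big].\tag{7}$$

Every port and every detector entrance has mass at least $M/2$. Ordinary arrivals at a gate have mass between $\lambda M/2$ and $y+\lambda$.

**Lemma 2.** *At any detector, the ordinary entrance view learns $1$ if $\ell\approx0$. It learns $0$ if $\ell\gtrsim4\theta$, and in that case $v\lesssim1-2\theta$.*

*Proof.* We first show that $\omega|X_1-X_0|\lesssim\theta/16$. At level-0 cells and at monitors this holds because $\omega\le\theta/16$.

At a switch, let $x^b_\sigma$ begin the type-$b$ courier for the cell of side $\sigma$. Then

$$X_a=\tfrac12\big[W(x^0_a)+W(x^1_{1-a})\big].$$

For the TD critic, Lemma 1 gives $W(x^b_\sigma)\approx1-\kappa+\kappa V_{\rm TD}(g_\sigma)$. This does not depend on $b$, so $X_1\approx X_0$.

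For the marginal critic, Lemma 1 gives $W(x^b_\sigma)\approx1-\kappa+\kappa Y^b_\sigma$, where $Y^b_\sigma$ is the return from executing $b$ at both states of the cell. At level $0$, $Y^0_\sigma=(1-\theta_{\rm base})/2$ and $Y^1_\sigma=1$. At level $j\ge1$,

$$Y^0_\sigma=(1-q)q,\qquad Y^1_\sigma=\lambda W(r_\sigma)+(1-\lambda)U_{j-1,1},$$

and $W(r_\sigma)\approx1-\kappa+\kappa(1-\omega_{\rm mon})(1-\theta_{\rm mon})/2$ on both sides. So $Y^b_0\approx Y^b_1$, and again $X_1\approx X_0$.

Next, in a detector the probabilities of reaching the check differ between routes by a factor of at most $2$. The weight in (3) therefore lies in $[\ell/2,\,4\ell/M]$. So $\ell\approx0$ gives $v\approx1$, and $\ell\gtrsim4\theta$ gives $v\lesssim1-2\theta$. By (5),

$$Q(g,1)-Q(g,0)=\tfrac{1-\omega}{2}(v-1+\theta)+\omega(X_1-X_0).$$

Since $\omega\le1/2$, this is $\gtrsim3\theta/16$ in the first case and $\lesssim-3\theta/16$ in the second. ∎

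### B.3 Amplification

A switch **selects** $\sigma$ if the mass that executes $1-\sigma$ at its entrance has limit superior at most $2\nu$. In that case:

- the cell of side $\sigma$ has $\ell\gtrsim M\kappa/4=\mu$, and its type-1 mass is $\approx0$;
- the cell of side $1-\sigma$ has $\ell\approx0$.

A side at level $j\ge1$ is **locked** at a given update if $y\le\lambda$ and $z\le q$.

**Lemma 3.** *Let $j\ge1$. If, at all late updates, neither side of level $j$ is locked, then switch $j-1$ selects $1$. If some report state of level $j$ has mass $\approx0$, then switch $j-1$ selects $0$.*

*Proof.* On an unlocked side, $y>\lambda$ or $z>q$. The report state then has mass at least $M\lambda^2/2$ or $M\lambda^2q/2$, respectively. So the monitor has $\ell\ge\kappa M\lambda^2q/2=4\theta_{\rm mon}$.

Under the first hypothesis, Lemmas 1 and 2 show that all arrivals at both monitors learn $0$. The type-0 mass at switch $j-1$ then has limit superior at most $\nu$. Its ordinary view learns $1$, so it selects $1$.

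Under the second hypothesis, the ordinary view of one monitor learns $1$. Switch $j-1$ then has $\ell\gtrsim\kappa M\omega_{\rm mon}=4\theta_{\rm sw}$. All its arrivals learn $0$, so it selects $0$. ∎

**Lemma 4.** *Suppose switch $j$ selects $\sigma$. Then*
$$U_{j,\sigma}\lesssim\beta_j,\qquad U_{j,1-\sigma}\gtrsim1-j\phi ,$$
*and the ordinary entrance view of the cell of side $1-\sigma$ learns $1$.*

*If $j\ge1$, then also the port of side $1-\sigma$ learns $1$, the gate of side $\sigma$ eventually has $Q(g,1)\le q$, and switch $j-1$ selects $0$.*

*Proof.* We use induction on $j$.

Let $j=0$. On side $\sigma$, $\ell\gtrsim4\theta_{\rm base}$, so Lemma 2 gives $z\approx0$ and $v\lesssim1-2\theta_{\rm base}$. By (5), $G\lesssim1-\theta_{\rm base}/2$ for both critics. Since $\phi\le1/2$, we get $U_{0,\sigma}\lesssim\beta_0$. On the other side $\ell\approx0$, and all other arrivals learn $1$ at both states of the cell. Thus $G\approx1$ and $U_{0,1-\sigma}\approx1$.

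Now let $j\ge1$.

*Step 1: the gate of side $1-\sigma$ opens.* There $\ell\approx0$, while the ordinary mass at the check is at least $q\lambda M/2$. By (3), $v\approx1$. By (4), $Q(g,1)\gtrsim\phi/2>2q\ge Q(g,0)$, so the ordinary entrance view learns $1$. This side is therefore unlocked at all late updates, and for both critics

$$G\gtrsim(1-\lambda)U_{j-1,1}\quad\text{on side }1-\sigma.\tag{8}$$

*Step 2: a late lock on side $\sigma$ is permanent.* If $y\le\lambda$, the ordinary mass at the gate is at most $2\lambda$. At least a fraction $q$ of type-0 arrivals reach the check. Under either weighting, the ordinary route then has weight at most

$$\frac{2\lambda}{q\ell}\lesssim\frac{2\lambda}{q\mu}=\frac q4 .$$

The type-1 route has weight $\approx0$, and type-0 arrivals learn $0$. Hence there is $k_0$ such that, at every update $k\ge k_0$, $y\le\lambda$ implies $v\le q/2$. By (4) and $\lambda\le q/10$,

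$$y\le\lambda\ \Longrightarrow\ Q(g,1)\le0.6q\ \text{ and }\ Q(g,0)\ge0.9q.\tag{9}$$

Suppose also $z\le q$. Then $G\le2q$ for the TD critic, and $G\le z+2q\le3q$ for the marginal critic. By (6) and $\alpha_j\ge\beta_n\ge\phi$,

$$Q(u,1)\le4q,\qquad Q(u,0)\ge\phi^2/2=5q .$$

These bounds hold whatever the lower levels do. If side $\sigma$ is locked at some $k\ge k_0$, then (A1) keeps it locked, and (A2) gives $y\approx0$ and $z\approx0$.

*Step 3: side $\sigma$ locks.* Suppose it is unlocked at every $k\ge k_0$. By Step 1 and Lemma 3, switch $j-1$ selects $1$. The induction hypothesis gives $U_{j-1,1}\lesssim\beta_{j-1}$ and $U_{j-1,0}\gtrsim1-(j-1)\phi$.

By (4) and $2q\le\phi\le U_{j-1,1}$, we always have $G\le\lambda+U_{j-1,1}$. So (6) gives

$$Q(u,1)\lesssim\beta_{j-1}+2\lambda,\qquad Q(u,0)\gtrsim\alpha_j-\lambda-(j-1)\phi .$$

By (1) and $3\lambda\le\phi$, the second bound exceeds the first by at least $\phi$. The port learns $0$, so eventually $y\le\lambda$. By (9), the ordinary entrance view then learns $0$, so eventually $z\le q$. The side locks, which is a contradiction.

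*Step 4: the loss moves behind the toll.* By Steps 2 and 3, side $\sigma$ has $y\approx0$ and $z\approx0$, and eventually $Q(g,1)\le q$. Its type-0 arrivals learn $0$ and its type-1 mass is $\approx0$. Its report state is reached only by executing $1$, so that state has mass $\approx0$.

By Lemma 3, switch $j-1$ selects $0$. The induction hypothesis now gives

$$U_{j-1,0}\lesssim\beta_{j-1},\qquad U_{j-1,1}\gtrsim1-(j-1)\phi .$$

By (6), (7) and (1),

$$U_{j,\sigma}\lesssim\phi+\lambda+\alpha_j\beta_{j-1}\le\beta_j .$$

On side $1-\sigma$, (6), (8) and (1) give

$$Q(u,1)\gtrsim(1-\lambda)^2\big(1-(j-1)\phi\big)\ge1-j\phi,\qquad Q(u,0)\le\lambda+\alpha_j\le1-(n+2)\phi .$$

That port learns $1$, and (7) gives $U_{j,1-\sigma}\gtrsim1-j\phi$. ∎

### B.4 Parts (b) and (c)

No courier serves switch $n$, so it selects $1$ by Lemma 2. For either critic, $J(\pi_k)\le\varepsilon/2+U_{n,1}$; for the TD critic this uses $V_{\rm TD}(s_0)=J$. Lemma 4 gives

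$$J(\pi_k)\lesssim\varepsilon/2+\beta_n\le3\varepsilon/4 ,$$

which proves (b) for small $\nu$.

By repeated use of Lemma 4, every switch below level $n$ selects $0$. So action $1$ is learned at every decision on the ordinary path through side $1$ of those levels.

Let $h$ be an ordinary history at the gate entrance $g$ of level $n$, side $1$. Its check view learns $1$ by Lemma 1. Hence

$$Q^{\pi_k}(h,1)\gtrsim(1-\lambda)^{2n}\ge1-\varepsilon/8 .$$

The history $h$ identifies the state $g$, and eventually $Q(g,1)\le q\le\varepsilon/8$. Passing from executed to chosen actions changes each value by at most $\nu$. This proves (c) and completes the proof of Theorem 1. ∎

### B.5 Complete Histories

For (i), use one agent for each time step $t$. Agent $t$ acts at step $t$ and has only a no-op action at other steps. It receives the observations of steps $t-2,t-1,t$, and a null observation otherwise. Its local histories at its decision are exactly the views, so the runs are the same.

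For (ii), natural policy gradient adds a multiple of the score difference to the logit of each history. Suppose the policy depends only on views. By Appendix B.1, histories with the same view have the same belief, and hence the same scores under each critic. So the next policy also depends only on views, and the run is one of those in Theorem 1. Since the views form an MDP, some view-based policy is optimal among all history-based policies, and softmax policies approximate it. ∎

### B.6 Existence of a Good Rest Point

Consider policies $\pi$ of the following form. At a clear view of state $s$, $\pi$ follows a Markov policy $m(\cdot\mid s)$. At ambiguous views it is arbitrary. Let $Q^m$, $V^m$ and $J(m)$ be the values of $m$ in the fully observed MDP. Let $Q^\pi$ be the chosen state-based critic, and put $\Delta=Q^\pi-Q^m$.

The trajectories of $\pi$ and $m$ can be coupled to agree until the first ambiguous view. So $|J(\pi)-J(m)|\le\varepsilon$, and their laws of $s_t$ differ by at most $\varepsilon$ in total variation. Terms after the end of an episode are taken to be zero.

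*Step 1: the critic is accurate on the actions that are used.* We claim that

$$\mathbb E_m\sum_t|\Delta(s_t,a_t)|\le2H^2\varepsilon.\tag{10}$$

For the marginal critic, change the law of $s_t$ and apply Jensen's inequality:

$$\mathbb E_m|\Delta(s_t,a_t)|\le\varepsilon+\mathbb E_\pi\sum_a m(a\mid s_t)\,\big|Q^\pi(h_t,s_t,a)-Q^m(s_t,a)\big| .$$

If the current view is ambiguous, the sum is at most $1$. If it is clear, coupling bounds the sum by the conditional probability of a later ambiguous view. The last expectation is therefore at most $\varepsilon$, and (10) follows.

The TD critic is the action value of the Markov policy $\rho(\cdot\mid s)$. Let $\delta(s)$ be the total variation distance between $\rho(\cdot\mid s)$ and $m(\cdot\mid s)$. It is at most the probability of an ambiguous view given $s$. Hence $\mathbb E_\pi\delta(s_t)\le\varepsilon$ and $\mathbb E_m\delta(s_t)\le2\varepsilon$. Coupling the two Markov policies gives

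$$|\Delta(s_t,a_t)|\le\mathbb E_m\Big[\sum_{t'>t}\delta(s_{t'})\ \Big|\ s_t,a_t\Big],$$

and (10) follows again.

*Step 2: greedy policies have few possible returns.* For $\xi\in[0,1]$, put $Q_\xi=Q^m+\xi\Delta$. Suppose $m$ is greedy for $Q_\xi$ at every state. Then $Q_\xi(s,\cdot)$ is constant on the support of $m(\cdot\mid s)$. On that support,

$$Q^m(s,a)-V^m(s)=-\xi\Big(\Delta(s,a)-\sum_{a'}m(a'\mid s)\Delta(s,a')\Big).$$

By (10),

$$\mathbb E_m\sum_t|Q^m(s_t,a_t)-V^m(s_t)|\le\eta,\qquad\text{where }\eta=4H^2\varepsilon .$$

For a deterministic Markov policy $f$, telescoping gives the performance difference identity (Kakade and Langford 2002):

$$J(f)-J(m)=\mathbb E_f\sum_t\big(Q^m(s_t,a_t)-V^m(s_t)\big).$$

Draw $f(s)\sim m(\cdot\mid s)$ independently for each state. No state is visited twice, so a trajectory of this random $f$ has the law of a trajectory of $m$. Therefore $\mathbb E|J(f)-J(m)|\le\eta$. In particular, $J(m)$ lies within $\eta$ of $J(f)$ for some deterministic $f$.

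*Step 3: a fixed point above a gap.* There are at most $|\mathcal A|^N$ intervals $[J(f)-\eta,\,J(f)+\eta]$, and one of them is centered at $V^*$. Their total length below $V^*$ is thus less than $2\eta|\mathcal A|^N$. Choose

$$L\in\big[V^*-2\eta|\mathcal A|^N,\ V^*\big)$$

outside all of them.

Kakutani's (1941) theorem states that a correspondence from a nonempty compact convex subset of Euclidean space to itself, with a closed graph and nonempty convex values, has a fixed point. Apply it to triples consisting of $m$, the policy at ambiguous views, and $\xi$. Map each triple to the set of triples in which:

- the new Markov policy is greedy for $Q_\xi(s,\cdot)$ at every state;
- the new policy at each ambiguous view $w$ is greedy for $\sum_s\rho(s\mid w)Q_\xi(s,\cdot)$;
- the new $\xi$ is the projection of $\xi+J(m)-L$ onto $[0,1]$.

Values and beliefs are continuous by the assumptions of Section 3.1, so a fixed point exists. At this point, Step 2 gives $J(m)\ne L$.

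If $J(m)<L$, then $\xi=0$. So $m$ is greedy for its own action values at every state, and is optimal. This gives $J(m)=V^*>L$, a contradiction.

Hence $J(m)>L$ and $\xi=1$. Then $Q_\xi=Q^\pi$, so $\pi$ is a rest point, and

$$J(\pi)\ge L-\varepsilon\ge V^*-8H^2|\mathcal A|^N\varepsilon-\varepsilon\ge V^*-9H^2|\mathcal A|^N\varepsilon .$$

This proves Theorem 2. ∎
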